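\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Sharp Sample Size Limits for Testing Many Absence/Presence Interactions in the Two-Sample Normal Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An absence/presence interaction is an association found in only one of two sub-populations. Hudson and Shojaie assess it by testing whether one association is more than $\kappa$ times as strong as the other. With $p$ features and a Bonferroni correction, their test needs about $1+\kappa^2$ times the sample size needed to detect the association at all. We determine how much of this cost is necessary under familywise error control, for normal estimates with a known common standard error from two independent samples. When the dependence within each sample is unrestricted, we construct one procedure that is nearly optimal for every $p$ and every configuration of effects. If any valid procedure that treats the features symmetrically has power exceeding its level by a fixed margin against a given interaction with $n$ observations, ours has high power with $(1+\delta)n$ observations, plus a term that does not depend on $p$ or on the other features. We then find the exact threshold, as $p\to\infty$, when at most $p^\beta$ features, $\beta<1$, share the same interaction and the rest have no effect. We do so both for unrestricted dependence and for jointly normal estimates with unknown correlation. For $\kappa=2$ and $\beta=1/2$, the factor $5$ falls to $5/3$ and to $1/2+1/\sqrt3\approx1.08$, respectively, and no procedure does better.
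\end{abstract}

\section{Introduction}

Studies that compare two sub-populations often examine thousands of associations at once. In differential network analysis there is one for each pair of genes, and in biomarker studies there is one for each candidate marker. The associations of greatest interest are often those that exist in one sub-population and vanish in the other.

Data cannot establish that an association is exactly zero. \citet{hs} therefore replace this question by a \emph{relative difference} hypothesis, which states that the stronger association is at most $\kappa$ times the weaker. They derive its likelihood ratio test and apply it, with a Bonferroni correction, to all pairs among 145 genes. They observe low power for weak signals, attribute this in part to the nature of the problem, and leave open whether their method is optimal.

The cost of their analysis is easy to compute. Suppose that an association of size $\theta$ is present in one sub-population only, and that each estimate has variance $\sigma^2/n$. With $p$ features, a Bonferroni-corrected test detects the association once $n\approx 2\sigma^2\log p/\theta^2$. Rejecting the relative difference hypothesis takes $1+\kappa^2$ times as many observations. This factor is $5$ or $17$ for the values of $\kappa$ that Hudson and Shojaie consider.

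In this paper, we determine how far that factor can be reduced while controlling the familywise error rate. We treat the estimates as exactly normal with a known common variance and obtain three results.

First, we allow any dependence within each sample, as the Bonferroni correction does. A single procedure then needs at most $1+\delta$ times the sample size of the best procedure that treats the features symmetrically, up to a term that does not involve the other features (Proposition~\ref{p:oracle}). This holds for every $p$ and every configuration of effects. Second, we compute the optimal factor in a sparse benchmark with a common effect size (Proposition~\ref{p:M}). For every $\kappa$, it is below $2$ when interactions are sufficiently rare. Third, we compute the optimal factor in the same benchmark when the estimates are jointly normal with unknown correlation (Proposition~\ref{p:G}). This factor is smaller in general, and it requires a different procedure and a different lower bound.

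\section{Background}

\subsection{Notation}

Let $\theta_{jg}$ be the association for feature $j\in\{1,\dots,p\}$ in sub-population $g\in\{1,2\}$. Its estimate from $n$ observations is $\hat\theta_{jg}\sim N(\theta_{jg},\sigma^2/n)$, with $\sigma$ known. We work with
\[
X_{jg}=\sqrt n\,\hat\theta_{jg}/\sigma,\qquad \mu_{jg}=\sqrt n\,\theta_{jg}/\sigma,\qquad Z_{jg}=X_{jg}-\mu_{jg},
\]
and write $X_j,\mu_j,Z_j,\theta_j$ for the corresponding points of $\mathbb R^2$. The two samples $(X_{j1})_{j\le p}$ and $(X_{j2})_{j\le p}$ are always independent of each other. We consider two classes of such laws with mean $\mu$:
\begin{itemize}
\item In the \emph{marginal class} $\cM(\mu)$, each $Z_{jg}$ is standard normal and the dependence within each sample is arbitrary.
\item In the \emph{Gaussian class} $\cG(\mu)\subset\cM(\mu)$, each sample is jointly normal. The two correlation matrices are unknown and may be singular.
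\end{itemize}
The symbol $\cF$ stands for either class, and $\PP^\circ_\mu$ is the law with independent entries.

For $\kappa>1$, the relative difference hypothesis for feature $j$ is
\[
H_j:\ \mu_j\in\Theta_0^\kappa=\{\nu\in\mathbb R^2:\ \max_g|\nu_g|\le\kappa\min_g|\nu_g|\}.
\]
The null region is a union of lines through the origin. Feature $j$ has an \emph{absence/presence interaction} if exactly one coordinate of $\mu_j$ is zero. In that case
\begin{equation}\label{e:dist}
\dist(\mu_j,\Theta_0^\kappa)^2=\|\mu_j\|^2/(1+\kappa^2),
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Throughout, $L=\sqrt{2\log p}$, and $\phi$ and $\Phi$ are the standard normal density and distribution function.

\subsection{Testing Many Composite Null Hypotheses}

A procedure $\psi$ observes $X$ and rejects a possibly randomized set of hypotheses. Let $\psi_j(X)$ be the probability, given $X$, that it rejects $H_j$. It has \emph{level $\alpha$ over $\cF$} if, for every $\mu$ and every law in $\cF(\mu)$, the probability of rejecting some true hypothesis is at most $\alpha\in(0,1)$. It is \emph{symmetric} if relabeling the features relabels the $\psi_j$ in the same way. Symmetry rules out spending all of $\alpha$ on one feature chosen in advance.

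To obtain explicit constants, we use the following \emph{sparse benchmark}, with fixed $r>0$ and $\beta\in[0,1)$. At least one and at most $p^\beta$ features have $\mu_j=(\sqrt r L,0)$, and all others have $\mu_j=(0,0)$. For an effect of size $\theta$, this corresponds to $n=2r\sigma^2\log p/\theta^2$. Thus $r$ is the sample size in units of the Bonferroni sample size for detecting the association. The \emph{benchmark power} of $\psi$ over $\cF$ is the infimum of $\EE\psi_j$ over these configurations, their interactions $j$, and the laws in $\cF(\mu)$. The benchmark is used only to measure power; the level must hold for all $\mu$.

\subsection{Existing Methodology}

The statistic of \citet{hs} is
\[
T_j^\kappa=\frac{\max_g|X_{jg}|-\kappa\min_g|X_{jg}|}{\sqrt{1+\kappa^2}}.
\]
Their p-value at $t>0$ is the larger of $1-\Phi(t)$ and the tail probability at $\mu_j=0$. Since $T_j^\kappa\le\|X_j\|$, it lies between $1-\Phi(t)$ and $e^{-t^2/2}$. The Bonferroni cutoff is therefore $\{1+o(1)\}L$, and the benchmark power tends to one if $r>1+\kappa^2$ and to zero if $r<1+\kappa^2$. Likelihood ratio tests of single hypotheses defined by linear inequalities can often be improved \citep{berger,lb}. The gains studied here come instead from using the other features.

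The closest earlier work concerns replicability, where the null hypothesis is that an effect is absent from at least one study. \citet{bh} select features with one sample and test them with the other, which controls the familywise error rate under any dependence within samples. \citet{zsr} call a similar device cross-screening. Adaptive filtering \citep{wang,tran} also reduces the number of hypotheses that must be corrected for. A direct adaptation of cross-screening to $H_j$ bounds $|\mu_{j1}|$ from below with a correction for all $p$ features, and bounds $|\mu_{j2}|$ from above with a correction for those significant in the first sample. In the benchmark this requires $\sqrt r-1>\kappa\sqrt\beta$. Our results show that this is optimal only when $\beta=0$.

Our procedures borrow from this work the idea of conditioning on one sample. Adapting a multiplicity correction to the data also underlies plug-in Bonferroni methods \citep{fg} and locally simultaneous inference \citep{zf1,zf2}. The use of Markov's inequality to control counts under arbitrary dependence goes back to \citet{ruger}. The calibration of the benchmark, and the device of concealing a signal among many null observations, come from sparse detection \citep{ingster,dj}; see \citet{gs} for support recovery under dependence. These papers do not give the optimal sample size for relative difference hypotheses, and we know of no earlier matching bounds for this problem.

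\section{Proposed Methodology}

\subsection{Simultaneous Confidence Sets}

Suppose that an estimate at $x$ comes from a feature whose mean is a distant point $\nu$. An error this large is plausible only if about $e^{\|x-\nu\|^2/2}$ features have means near $\nu$. Those features must be visible in the data, and the dependence class determines where. Define
\[
R_\cM(\nu,x)=\{\nu_1,x_1\}\times\{\nu_2,x_2\},\qquad
R_\cG(\nu,x)=\{y:\ |y_g-\nu_g|\le|x_g-\nu_g|,\ g=1,2\},
\]
and, for $y$ in either set,
\[
\Delta(\nu,x,y)=\left(\|x-\nu\|^2-\|y-\nu\|^2\right)^{1/2}.
\]
We call the points of $R_\cM(\nu,x)$ \emph{corners}. At a corner, $\Delta(\nu,x,y)=\|y-x\|$. We will see that roughly $e^{\Delta^2/2}$ estimates, or more, must appear near every $y\in R_\cF(\nu,x)$. Independence of the two samples forces this at the corners. Joint normality forces it on a whole rectangle centered at $\nu$, whatever the correlations.

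To make this precise, let $[y]$ be a nearest point of $\mathbb Z^2$ to $y$, with ties broken by a fixed rule. The weights $\omega_w=\{10(1+w_1^2)(1+w_2^2)\}^{-1}$, $w\in\mathbb Z^2$, sum to $(\pi\coth\pi)^2/10<1$. For $w,z,q\in\mathbb Z^2$ with $q\in R_\cF(0,z)$, put
\[
a=\alpha\,\omega_w\omega_z\omega_q,\qquad b=\sqrt{2\log(4/a)},
\]
and consider the condition
\begin{equation}\label{e:count}
\#\{k:\ \|X_k-w-q\|\le 2b+4\}\ \ge\ \frac a4\exp\left[\tfrac12\{\Delta(0,z,q)-3\}_+^2\right].
\end{equation}
Let $C_j^\cF$ be the set of $\nu\in\mathbb R^2$ for which \eqref{e:count} holds with $w=[\nu]$, $z=[X_j-\nu]$ and every $q\in\mathbb Z^2\cap R_\cF(0,z)$. The procedure $\psi^\cF$ rejects $H_j$ when $C_j^\cF\cap\Theta_0^\kappa=\emptyset$. It is symmetric and uses no knowledge of sparsity or effect sizes. All proofs are in the Appendix.

\begin{proposition}\label{p:valid}
For every $p$, every $\mu$ and every law in $\cF(\mu)$, we have $\PP(\mu_j\in C_j^\cF\text{ for all }j)\ge1-\alpha$. Hence $\psi^\cF$ has level $\alpha$ over $\cF$.
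\end{proposition}

Power is governed by the logarithm of the expected density of estimates near $y$. We measure it by
\[
\ell_\lambda(y)=\log\sum_{k=1}^p\exp\left(-\lambda\|y-\mu_k\|^2/2\right),
\]
with $\lambda$ close to one. This function is non-increasing in $\lambda$.

\begin{lemma}\label{l:power}
For $\epsilon,\eta\in(0,1)$ there is $C_1=C_1(\alpha,\epsilon,\eta)$ with the following property. For every $p$, $\mu$, $j$ and law in $\cF(\mu)$, with probability at least $1-\epsilon$, all $\nu\in C_j^\cF$ and $y\in R_\cF(\nu,\mu_j)$ satisfy
\[
\ell_{1-\eta}(y)\ \ge\ \frac{1-\eta}{2}\,\Delta(\nu,\mu_j,y)^2-C_1\log\left(2+\|\mu_j\|+\|\mu_j-\nu\|\right).
\]
\end{lemma}

\subsection{Optimality for Every Configuration of Effects}

In the marginal class, Lemma~\ref{l:power} has a converse that applies to all symmetric procedures.

\begin{lemma}\label{l:lower}
For $\epsilon,\eta\in(0,1)$ there is $C_2=C_2(\epsilon,\eta)$ with the following property, for every $p$, $\mu$ and $j$. Suppose that $\nu\in\Theta_0^\kappa$ and
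\[
\ell_{1+\eta}(y)\ \ge\ \frac{1+\eta}{2}\,\|y-\mu_j\|^2+C_2
\qquad\text{for all }y\in R_\cM(\nu,\mu_j)\setminus\{\mu_j\}.
\]
Then every symmetric procedure of level $\alpha$ over $\cM$ rejects $H_j$ with $\PP_\mu^\circ$-probability at most $\alpha+\epsilon$.
\end{lemma}

The proof rearranges the estimates near the corners into a grid of null features with common mean $\nu$. The first sample moves one random row of the grid to $\mu_{j1}$, and the second moves one random column to $\mu_{j2}$. The null feature where they cross cannot be told apart from feature $j$.

The two lemmas have the same leading term, and neither constant depends on $p$. A small increase in sample size closes the gap between them.

\begin{proposition}\label{p:oracle}
Fix $\kappa>1$, $\delta>0$ and $\alpha,\epsilon\in(0,1)$. There is a constant $C$, depending only on these numbers, such that the following holds for every $p$, every $\theta_1,\dots,\theta_p$ and every $j$. Let $\mu$ and $\mu'$ be the standardized means at sample sizes $n$ and $n'$. Suppose that some symmetric procedure of level $\alpha$ over $\cM$ rejects $H_j$ with $\PP^\circ_\mu$-probability greater than $\alpha+\epsilon$. If
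\begin{equation}\label{e:oracle}
n'\ge(1+\delta)n\qquad\text{and}\qquad \dist(\mu'_j,\Theta_0^\kappa)^2\ge C\log(2+\|\mu_j'\|),
\end{equation}
then $\psi^\cM$ rejects $H_j$ with probability at least $1-\epsilon$ under every law in $\cM(\mu')$.
\end{proposition}

For an absence/presence interaction, \eqref{e:dist} shows that \eqref{e:oracle} holds whenever
\[
n'\ \ge\ \max\left\{(1+\delta)\,n,\ C'\sigma^2/\|\theta_j\|^2\right\},\qquad C'=C'(\kappa,\delta,\alpha,\epsilon).
\]
The second term has the order of the sample size for a single test. The competing procedure may be tailored to the true collection of effects, and it only needs to have power when the features are independent.

\begin{remark}\label{r:worst}
The possible gain depends on the configuration. Suppose that all other features have mean $\nu$, a null point nearest to $\mu_j$. At each corner, $\|y-\nu\|^2+\|y-\mu_j\|^2=\|\mu_j-\nu\|^2$. Lemma~\ref{l:lower} therefore applies for large $p$ if $\dist(\mu_j,\Theta_0^\kappa)\le(1-\delta)L$. For this configuration, no symmetric procedure of level $\alpha$ over $\cM$ improves on the factor $1+\kappa^2$.
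\end{remark}

\subsection{Exact Thresholds for Sparse Interactions}

We call $r_\cF$ the \emph{threshold} over $\cF$ if two statements hold for every fixed $\alpha$ as $p\to\infty$. For $r>r_\cF$, the benchmark power of $\psi^\cF$ tends to one. For $r<r_\cF$, every sequence of procedures of level $\alpha$ over $\cF$, symmetric or not, has benchmark power at most $\alpha+o(1)$.

\begin{proposition}\label{p:M}
For $\kappa>1$ and $\beta\in[0,1)$, the threshold over the marginal class is
\[
r_\cM=
\begin{cases}
\left\{\kappa\sqrt{\beta/2}+\sqrt{1-(2+\kappa^2)\beta/2}\right\}^2, & \beta\le\dfrac{\kappa^2}{(1+\kappa^2)(2+\kappa^2)},\\[3mm]
\dfrac{2(1+\kappa^2)}{2+\kappa^2}, & \dfrac{\kappa^2}{(1+\kappa^2)(2+\kappa^2)}\le\beta\le\dfrac4{2+\kappa^2},\\[3mm]
\dfrac{\beta(1+\kappa^2)}2, & \beta\ge\dfrac4{2+\kappa^2}.
\end{cases}
\]
\end{proposition}

In the first two regimes $r_\cM<2$. There, establishing the interaction takes less than twice the Bonferroni sample size for detecting the association.

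\begin{proposition}\label{p:G}
For $\kappa>1$ and $\beta\in[0,1)$, the threshold over the Gaussian class is
\[
r_\cG=\max\left\{1+s_*,\ \frac{\beta(1+\kappa^2)}4\right\},\qquad
s_*=\max\left\{s\in[0,\beta]:\ 16s(1+s)\le\kappa^2(s+\beta)^2\right\}.
\]
\end{proposition}

The grid in Lemma~\ref{l:lower} is not jointly normal, so Proposition~\ref{p:G} needs another least favorable construction. We use many blocks of features, each driven by two normal factors with randomly chosen loadings. The estimates then have an irregular density, which can conceal any smooth cloud of null features lying sufficiently far below it.

\subsection{Quantifying the Relative Difference}

The sets $C_j^\cF$ do not depend on $\kappa$. Following the test inversion of \citet{hs}, define
\[
\hat\kappa_j=\sup\{\kappa>1:\ C_j^\cF\cap\Theta_0^\kappa=\emptyset\},
\]
with $\hat\kappa_j=1$ if there is no such $\kappa$. By Proposition~\ref{p:valid}, these are simultaneous lower confidence bounds for the ratios $\max_g|\theta_{jg}|/\min_g|\theta_{jg}|$, where $0/0$ is read as $1$.

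In the benchmark with $r\ge2$ and $\beta>0$, the Bonferroni-corrected likelihood ratio test establishes ratios up to $\sqrt{r-1}$. By Propositions~\ref{p:M} and~\ref{p:G}, our bounds establish every ratio below $\sqrt{2r/\beta-1}$ over $\cM$, and every ratio below $\sqrt{4r/\beta-1}$ over $\cG$. Neither limit can be raised.

\section{Numerical Comparison}

Table~\ref{t:r} evaluates the thresholds for the two values of $\kappa$ in the simulations of \citet{hs}. For $\kappa=2$, Proposition~\ref{p:G} simplifies to $r_\cG=\{1+\beta+2(1-\beta+\beta^2)^{1/2}\}/3$, which is below $4/3$ for all $\beta<1$.

\begin{table}[ht]
\centering
\begin{tabular}{llccccc}
\hline
 & & $\beta=0$ & $\beta=0.1$ & $\beta=0.25$ & $\beta=0.5$ & $\beta=0.9$\\
\hline
$\kappa=2$ & Bonferroni & 5 & 5 & 5 & 5 & 5\\
 & $r_\cM$ & 1 & 1.648 & 1.667 & 1.667 & 2.250\\
 & $r_\cG$ & 1 & 1.003 & 1.018 & 1.077 & 1.269\\
\hline
$\kappa=4$ & Bonferroni & 17 & 17 & 17 & 17 & 17\\
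 & $r_\cM$ & 1 & 1.889 & 2.125 & 4.250 & 7.650\\
 & $r_\cG$ & 1 & 1.013 & 1.125 & 2.125 & 3.825\\
\hline
\end{tabular}
\caption{Sample size thresholds in the sparse benchmark as $p\to\infty$, in units of $2\sigma^2\log p/\theta^2$.}
\label{t:r}
\end{table}

\section{Discussion}

We have identified how much of the cost of testing many absence/presence interactions belongs to the problem itself. Under unrestricted dependence, the answer is determined by the density of estimates at three corners of a rectangle. The factor $1+\kappa^2$ is necessary when the other features lie at the nearest null point. It is far from necessary in the sparse benchmark.

The results have several limits. Error control holds for every $p$, but the constants in \eqref{e:count} were chosen for short proofs, and we do not claim a gain at the dimensions of the breast cancer analysis of Hudson and Shojaie. Estimators that are only asymptotically normal would require tail approximations at the scale $\sqrt{\log p}$. Our lower bounds concern procedures that see the estimates alone, whereas individual-level data also carry information about the dependence. Finally, for the Gaussian class we prove optimality only in the benchmark. An analogue of Proposition~\ref{p:oracle} for that class remains open.

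\appendix
\section*{Appendix}

We repeatedly use the bound $\PP(\|W\|\ge t)\le e^{-t^2/2}$ for $t\ge0$ and $W$ standard normal in dimension one or two. Equality holds in dimension two. We also use the elementary inequality
\begin{equation}\label{e:sq}
(u-v)_+^2\ge(1-\eta)u^2-v^2/\eta\qquad(u,v\ge0,\ 0<\eta<1),
\end{equation}
and two classical results.
\begin{itemize}
\item \emph{Gaussian concentration} \citep{borell}. If $D$ is a 1-Lipschitz function of a standard normal vector, with median $D_0$, then $\PP(D\ge D_0+b)$ and $\PP(D\le D_0-b)$ are at most $\frac12e^{-b^2/2}$ for $b>0$.
\item \emph{The Cameron--Martin theorem, combined with Pinsker's inequality.} If $B$ is a standard Brownian motion on $[0,T]$ and $\xi$ is continuously differentiable with $\xi(0)=0$, then the laws of $B$ and $B+\xi$ are within $\frac12\|\xi'\|_{L^2}$ in total variation.
\end{itemize}
The coordinatewise product of two vectors is written $t\circ z$.

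\subsection*{Theoretical Results for the Confidence Sets}

\begin{proof}[\textbf{Proof of Proposition \ref{p:valid}}]
Fix a triple $(w,z,q)$. Write $\Delta=\Delta(0,z,q)$, let $m$ be the right side of \eqref{e:count}, and let $I=\{k:[\mu_k]=w\}$. Define
\[
E_1=\{\|Z_k-z\|\le1\text{ for some }k\in I\},\qquad
E_2=\left\{\#\{k\in I:\|Z_k-q\|\le2b+3\}<m\right\}.
\]
If $\mu_j\notin C_j^\cF$, then $E_1\cap E_2$ occurs for $w=[\mu_j]$, $z=[Z_j]$ and some $q$. The numbers $a$ sum to at most $\alpha$, so it suffices to show that $\PP(E_1\cap E_2)\le a$.

\emph{Marginal class.} Let $S=\{g:q_g=0\}$, so that $q_g=z_g$ for $g\notin S$ and $\Delta=\|z_S\|$. If $S$ is empty, then $q=z$ and $m<1$, so $E_1\cap E_2$ is empty. Otherwise, condition on the sample outside $S$, if there is one, and put $I'=\{k\in I:|Z_{kg}-z_g|\le1\text{ for }g\notin S\}$. Each subvector $Z_{kS}$ remains standard normal.

If $|I'|<2m$, note that $E_1$ requires $\|Z_{kS}\|\ge\Delta-1$ for some $k\in I'$. Its conditional probability is thus at most $2me^{-(\Delta-1)_+^2/2}\le a/2$. If $|I'|\ge2m$, then $E_2$ requires $\|Z_{kS}\|>b$ for more than half of the $k\in I'$. By Markov's inequality, its conditional probability is at most $2e^{-b^2/2}=a/2$.

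\emph{Gaussian class.} We may assume that $\PP(E_1)>a$. We use a rotation argument familiar from the study of level sets of Gaussian fields \citep{cdd}, with a different angle in each sample. Choose $t\in[-1,1]^2$ with $q=t\circ z$, and put $s_g=(1-t_g^2)^{1/2}$, so that $\|s\circ z\|=\Delta$. Let $Z'$ be an independent copy of $Z$, and define
\[
U_k=t\circ Z_k+s\circ Z'_k,\qquad V_k=s\circ Z_k-t\circ Z_k'.
\]
Because the two samples are independent and jointly normal, $U$ and $V$ are independent copies of $Z$.

On $E_1$, let $J$ be the first index in $I$ with $\|Z_J-z\|\le1$. Given $Z$, we have $\|Z'_J\|\le2$ with probability $1-e^{-2}>1/2$. In that case $\|U_J-q\|\le3$ and $\|V_J\|\ge\Delta-3$. Let $N=\#\{k\in I:\|U_k-q\|\le3\}$. A union bound conditional on $U$ gives
\[
a/2\ \le\ \PP(N\ge m)+me^{-(\Delta-3)_+^2/2}\ =\ \PP(N\ge m)+a/4 .
\]
In particular $|I|\ge\lceil m\rceil$. Let $D$ be the $\lceil m\rceil$th smallest of the distances $\|Z_k-q\|$, $k\in I$. We have shown that $\PP(D\le3)\ge a/4=e^{-b^2/2}$.

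Write $Z_{kg}=\langle v_{kg},W_g\rangle$, with unit vectors $v_{kg}$ and independent standard normal vectors $W_1,W_2$. Each $\|Z_k-q\|$ is a 1-Lipschitz function of $(W_1,W_2)$, and hence so is $D$. By concentration, the median of $D$ is at most $3+b$. Applying concentration again, $\PP(E_2)=\PP(D>3+2b)\le a/8$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{l:power}}]
Let $N_{wzq}$ be the count in \eqref{e:count}, and put $B=\{2\log(2/\epsilon)\}^{1/2}$. By Markov's inequality and a union bound, with probability at least $1-\epsilon$,
\[
\|Z_j\|\le B\qquad\text{and}\qquad N_{wzq}\le 2\,\EE N_{wzq}/(\epsilon a)\quad\text{for all triples}.
\]
Work on this event. Take $\nu\in C_j^\cF$ and $y\in R_\cF(\nu,\mu_j)$, and put $d=\mu_j-\nu$. Then $y=\nu+t\circ d$, with $t\in\{0,1\}^2$ for $\cM$ and $t\in[-1,1]^2$ for $\cG$. Put $s_g=(1-t_g^2)^{1/2}$, so that $\Delta(\nu,\mu_j,y)=\|s\circ d\|$.

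Let $w=[\nu]$ and $z=[X_j-\nu]$, and obtain $q$ by rounding each coordinate of $t\circ z$ toward zero. Then $q\in R_\cF(0,z)$ and $\|z-d\|\le B+1$. Consequently,
\[
\|w+q-y\|\le B+4,\qquad \Delta(0,z,q)\ge\|s\circ z\|\ge\Delta(\nu,\mu_j,y)-B-1 .
\]
With $v=2b+B+8$, the first bound and \eqref{e:sq} give
\[
\EE N_{wzq}\le\sum_k\exp\left\{-\tfrac12(\|y-\mu_k\|-v)_+^2\right\}\le\exp\left\{\ell_{1-\eta}(y)+\frac{v^2}{2\eta}\right\}.
\]
Combining this with \eqref{e:count}, the second bound and \eqref{e:sq}, we obtain
\[
\ell_{1-\eta}(y)\ge\frac{1-\eta}2\Delta(\nu,\mu_j,y)^2-\frac{(B+4)^2+v^2}{2\eta}-\log\frac{8}{\epsilon a^2}.
\]
The norms of $w$, $z$ and $q$ are at most $\|\mu_j\|+\|d\|+B+1$. Thus $\log(1/a)$ and $v^2$ are at most a constant, depending on $\alpha$ and $\epsilon$, times $\log(2+\|\mu_j\|+\|d\|)$.
\end{proof}

\subsection*{Theoretical Results for General Configurations}

\begin{proof}[\textbf{Proof of Lemma \ref{l:lower}}]
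Choose $\gamma\in(0,1/4)$ with $(1-2\gamma)^{-2}-1+5\gamma\le\epsilon$. Choose $B$ with $2\Phi(-B)=\gamma$, and let $T_u$ be the law $N(u,1)$ conditioned on $[u-B,u+B]$. Put
\[
h(t)=c_0e^{-(1+\eta)t^2/2},\qquad c_0=\gamma(1-\gamma)e^{-B^2/(2\eta)}<1 .
\]
For $|x-u|\le B$ we have
\[
\frac{\phi(x-m)}{\phi(x-u)}\ge e^{-(u-m)^2/2-B|u-m|}\ge e^{-(1+\eta)(u-m)^2/2-B^2/(2\eta)}.
\]
Therefore, as an inequality between measures,
\begin{equation}\label{e:split}
h(u-m)\,T_u\le\gamma\,N(m,1)\qquad\text{for all }u,m\in\mathbb R .
\end{equation}

\emph{Step 1: latent labels.} Start from $\PP_\mu^\circ$ and replace the law of $X_j$ by $T_{\mu_{j1}}\otimes T_{\mu_{j2}}$. This changes $\EE\psi_j$ by at most $2\gamma$. For $k\ne j$, use \eqref{e:split} to write $N(\mu_{kg},1)$ as a mixture. Its components are $T_u$ with weight $h(u-\mu_{kg})$, for each $u$ in the set $\{\nu_g,\mu_{jg}\}$, and a remainder with weight at least $1-2\gamma$. Generate the entries $X_{kg}$ by first drawing their components independently.

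Say that $k\ne j$ has \emph{type} $y\in R_\cM(\nu,\mu_j)$ if its two components are $T_{y_1}$ and $T_{y_2}$. The number of features of type $y$ is a sum of independent Bernoulli variables, with mean at least $c_0^2\{e^{\ell_{1+\eta}(y)}-1\}$.

Let $N_g=\lceil1/h(\mu_{jg}-\nu_g)\rceil$ if $\nu_g\ne\mu_{jg}$, and $N_g=1$ otherwise. For a corner $y\ne\mu_j$, put
\[
n_y=\prod_{g:\,y_g\ne\mu_{jg}}(N_g-1)\ \le\ c_0^{-2}e^{(1+\eta)\|y-\mu_j\|^2/2}.
\]
If $C_2$ is large enough, the expected number of features of type $y$ is at least $\max\{2n_y,4/\gamma\}$. By Chebyshev's inequality, with probability at least $1-3\gamma$ there are at least $n_y$ features of type $y$ for every corner $y\ne\mu_j$. Condition on components with this property, and call the conditional law $P$. It suffices to prove that $\EE_P\psi_j\le\alpha(1-2\gamma)^{-2}$.

\emph{Step 2: the grid.} Let $K$ consist of $j$ and exactly $n_y$ features of each type $y\ne\mu_j$. Then $|K|=N_1N_2$, and we identify $K$ with $\{1,\dots,N_1\}\times\{1,\dots,N_2\}$. Define a law $\tilde Q$ as follows. Draw $U=(U_1,U_2)$ uniformly from $K$. Given $U$, all entries are independent, and features outside $K$ keep their laws under $P$. For $k=(k_1,k_2)\in K$,
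\[
X_{kg}\sim T_{\mu_{jg}}\ \text{ if }k_g=U_g,\qquad X_{kg}\sim T_{\nu_g}\ \text{ otherwise}.
\]
Given $U$, this law is a relabeling of $P$ that sends $j$ to $U$. By symmetry, $\EE_{\tilde Q}\psi_U=\EE_P\psi_j$. Since $U_1$ and $U_2$ are independent, so are the two samples under $\tilde Q$. Call their laws $\tilde Q_1$ and $\tilde Q_2$.

\emph{Step 3: restoring normal marginals.} We claim that there are means $\tilde\mu_k$, equal to $\nu$ for $k\in K$, such that the marginals of $\tilde Q$ satisfy
\[
(1-2\gamma)\,\tilde Q_{kg}\le N(\tilde\mu_{kg},1).
\]
Outside $K$, take $\tilde\mu_{kg}=u$ for a component $T_u$, and $\tilde\mu_{kg}=\mu_{kg}$ for a remainder. Inside $K$, the marginal is $T_{\nu_g}$ if $\nu_g=\mu_{jg}$. Otherwise, by \eqref{e:split}, it is at most
\[
T_{\nu_g}+T_{\mu_{jg}}/N_g\le\{(1-\gamma)^{-1}+\gamma\}N(\nu_g,1)\le(1-2\gamma)^{-1}N(\nu_g,1).
\]
This proves the claim. Hence $W_{kg}=\{N(\tilde\mu_{kg},1)-(1-2\gamma)\tilde Q_{kg}\}/(2\gamma)$ is a probability measure. Put
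\[
Q_g=(1-2\gamma)\tilde Q_g+2\gamma\bigotimes_kW_{kg},\qquad Q=Q_1\otimes Q_2 .
\]
Then $Q\in\cM(\tilde\mu)$, and $H_k$ is true under $Q$ for every $k\in K$. It follows that
\[
\alpha\ \ge\ \EE_Q\max_{k\in K}\psi_k\ \ge\ (1-2\gamma)^2\,\EE_{\tilde Q}\psi_U\ =\ (1-2\gamma)^2\,\EE_P\psi_j .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:oracle}}]
Choose $\eta>0$ with $(1+\eta)/(1+\delta)\le1-3\eta$. Put $c=n'/n$, and let $\ell'_\lambda$ be the function $\ell_\lambda$ computed from $\mu'=\sqrt c\,\mu$. For every $y$,
\[
\ell_{1+\eta}(y/\sqrt c)=\ell'_{(1+\eta)/c}(y)\ge\ell'_{1-3\eta}(y),\qquad
(1+\eta)\|y/\sqrt c-\mu_j\|^2\le(1-3\eta)\|y-\mu_j'\|^2 .
\]
The null region is invariant under scaling. By Lemma~\ref{l:lower} and the assumption on the competing procedure, there is thus no $\tilde\nu\in\Theta_0^\kappa$ with
\begin{equation}\label{e:goal}
\ell'_{1-3\eta}(y)-\frac{1-3\eta}2\|y-\mu_j'\|^2\ \ge\ C_2\qquad\text{for all }y\in R_\cM(\tilde\nu,\mu_j')\setminus\{\mu_j'\}.
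\end{equation}

Suppose that the conclusion fails. We will construct such a $\tilde\nu$. Fix $\tau\in(0,\eta/2]$ so small that
\begin{equation}\label{e:tau}
\frac{1-\eta}2-\tau^3-\frac{2\kappa^2\tau^2}\eta-\frac{1-3\eta}2(1+2\kappa\tau)^2\ \ge\ \frac\eta2 .
\end{equation}
This is possible because the left side equals $\eta$ at $\tau=0$. Under some law in $\cM(\mu')$, the set $C_j^\cM$ meets $\Theta_0^\kappa$ with probability greater than $\epsilon$. Hence some $\nu\in\Theta_0^\kappa$ satisfies the inequalities of Lemma~\ref{l:power} for $\mu'$.

Put $D=\|\mu_j'-\nu\|$. By \eqref{e:oracle}, $D^2\ge C\log2$, and the error term in Lemma~\ref{l:power} is at most $C_1\{D^2/C+\log(1+D)\}$. For large $C$ this is at most $\tau^3D^2$, so
\begin{equation}\label{e:have}
\ell'_{1-\eta}(y)\ge\frac{1-\eta}2\|y-\mu_j'\|^2-\tau^3D^2\qquad\text{for all }y\in R_\cM(\nu,\mu_j').
\end{equation}

If $|\mu'_{jg}-\nu_g|\ge\tau D$ for both $g$, take $\tilde\nu=\nu$. Every corner $y\ne\mu_j'$ has $\|y-\mu_j'\|\ge\tau D$. By \eqref{e:have}, the left side of \eqref{e:goal} is at least $(\eta-\tau)\tau^2D^2$, which exceeds $C_2$ for large $C$.

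Otherwise, say $|\mu'_{j2}-\nu_2|<\tau D$. Take a line through the origin that contains $\nu$ and lies in $\Theta_0^\kappa$. Let $\tilde\nu$ be its point with second coordinate $\mu'_{j2}$. Then $\|\tilde\nu-\nu\|\le2\kappa\tau D$, and the only point to check in \eqref{e:goal} is $y=\tilde\nu$. By \eqref{e:sq} and $(1-\eta)^2\ge1-3\eta$,
\[
\ell'_{1-3\eta}(\tilde\nu)\ge\ell'_{1-\eta}(\nu)-2\kappa^2\tau^2D^2/\eta .
\]
Also $\|\tilde\nu-\mu'_j\|\le(1+2\kappa\tau)D$. By \eqref{e:have} at $y=\nu$ and \eqref{e:tau}, the left side of \eqref{e:goal} is at least $\eta D^2/2$. This again exceeds $C_2$ for large $C$, so both cases give a contradiction.
\end{proof}

\subsection*{Theoretical Results for the Sparse Benchmark}

We now measure positions in units of $L$. Put $x=(\sqrt r,0)$ and
\[
f_\lambda(y)=\max\{1-\lambda\|y\|^2,\ \beta-\lambda\|y-x\|^2\}.
\]
Every benchmark configuration satisfies $\ell_\lambda(Ly)\le f_\lambda(y)\log p+\log2$. With $\lfloor p^\beta\rfloor$ interactions, $\ell_\lambda(Ly)=f_\lambda(y)\log p+O(1)$. Applying a procedure after a uniformly random relabeling makes it symmetric, preserves its level, and does not reduce its benchmark power. The lower bounds therefore need only treat symmetric procedures.

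\begin{lemma}\label{l:limit}
If the benchmark power of $\psi^\cF$ does not tend to one, there is $\nu=(v,u)$ with $|v|\le\kappa u$ such that
\begin{equation}\label{e:compat}
f_1(y)\ge\Delta(\nu,x,y)^2\qquad\text{for all }y\in R_\cF(\nu,x).
\end{equation}
Moreover, $\|x-\nu\|^2\ge r/(1+\kappa^2)$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{l:limit}}]
For some $\epsilon>0$, the benchmark power is below $1-\epsilon$ along a subsequence. Fix $\eta\le1/2$. Along this subsequence, Lemma~\ref{l:power} yields $\nu_p\in\Theta_0^\kappa$ such that, with $d_p=x-\nu_p$,
\[
f_{1-\eta}(\nu_p+t\circ d_p)\ge(1-\eta)\sum_g(1-t_g^2)d_{pg}^2-\frac{\log 2+C_1\log(2+L\sqrt r+L\|d_p\|)}{\log p}.
\]
This holds for all $t\in\{0,1\}^2$ if $\cF=\cM$, and for all $t\in[-1,1]^2$ if $\cF=\cG$. Taking $t=0$ and using $f_{1-\eta}\le1$ shows that $\limsup\|d_p\|^2\le2$. Pass to a convergent subsequence as $p\to\infty$, and then to another as $\eta\to0$. The limit lies in $\Theta_0^\kappa$ and satisfies \eqref{e:compat}. Reflection in the first axis lets us assume that $u\ge0$. The last assertion is \eqref{e:dist}.
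\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:M}}]
The function $G(u)=\kappa u+\{1-(2+\kappa^2)u^2\}^{1/2}$ is concave, with $G(0)=1$. It is maximized at the positive $u_0$ with $u_0^2=\kappa^2/\{2(1+\kappa^2)(2+\kappa^2)\}$, and $G(u_0)^2=2(1+\kappa^2)/(2+\kappa^2)$. With $u_*=\min\{u_0,\sqrt{\beta/2}\}$, the stated formula is
\[
r_\cM=\max\{G(u_*)^2,\ \beta(1+\kappa^2)/2\}.
\]

\emph{Upper bound.} Let $r>r_\cM\ge1$, and suppose that $\nu$ is as in Lemma~\ref{l:limit}. At $y=(\sqrt r,u)$ the first term of $f_1$ is negative, so \eqref{e:compat} gives $2u^2\le\beta$. Since $2\|x-\nu\|^2>\beta$, condition \eqref{e:compat} at $y=\nu$ must hold through the first term. That is,
\[
(\sqrt r-v)^2+v^2+2u^2\le1 .
\]
Put $u'=|v|/\kappa$, so that $u'\le u\le\sqrt{\beta/2}$. Then $\sqrt r\le G(u')\le G(u_*)$, a contradiction.

\emph{Lower bound.} Let $r<r_\cM$, and take $\lfloor p^\beta\rfloor$ interactions. It suffices to find $\nu\in\Theta_0^\kappa$ with $f_1(y)>\|y-x\|^2$ at every corner $y\ne x$. Lemma~\ref{l:lower} then applies to $L\nu$ with a small fixed $\eta$, any $\epsilon$, and all large $p$.

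If $r<1$, take $\nu=0$. The only corner to check is $0$, and $f_1(0)=1>r$. If $r<\beta(1+\kappa^2)/2$, take a null point nearest to $x$. Every corner then has $2\|y-x\|^2<\beta$, which suffices.

In the remaining case, $1\le r<G(u_*)^2$. Choose $u\in(0,u_*)$ with $\sqrt r<G(u)$, and take $\nu=(\kappa u,u)$. Since $\kappa u<1\le\sqrt r$, we have $(\sqrt r-\kappa u)^2<1-(2+\kappa^2)u^2$. This gives the required inequality at $\nu$ and at $(\kappa u,0)$. At $(\sqrt r,u)$ it follows from $2u^2<\beta$.
\end{proof}

The Gaussian lower bound rests on two one-dimensional lemmas. A \emph{design} is a finite list of means together with a correlation matrix. It generates a normal vector, whose entries we record as a multiset. Let $\Xi_{v,\zeta}$ be the Poisson process with intensity $p^\zeta\phi(\cdot-Lv)$. It is generated by a random design, consisting of a Poisson number of independent entries with mean $Lv$. We write $\simeq$ when two laws are within $o(1)$ in total variation.

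\begin{lemma}\label{l:mark}
Let $\zeta>(m-v)^2$ and $\Xi=\Xi_{v,\zeta}$. With probability $1-o(1)$, one can select a point $Y'$ of $\Xi$, using additional randomization, so that $(\Xi\setminus\{Y'\},Y')\simeq(\Xi,Y)$. Here $Y\sim N(Lm,1)$ is independent of $\Xi$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{l:mark}}]
Let $T$ be $N(Lm,1)$ conditioned to lie within $\sqrt L$ of its mean. The intensity of $\Xi$ is at least $K$ times the density of $T$, where $K=p^{\zeta-(m-v)^2-o(1)}\to\infty$. So $\Xi$ is the union of a Poisson process and an independent Poisson$(K)$ number $N$ of draws from $T$. Select the first of these draws. The claim follows because $N-1\simeq N$ and $T\simeq N(Lm,1)$.
\end{proof}

\begin{lemma}\label{l:mask}
Fix $v\in\mathbb R$, finitely many distinct real numbers $m_1,m_2,\dots$, and exponents $c_i\in(0,1]$. Suppose that
\begin{equation}\label{e:mask}
(m_1-v)^2-(y-v)^2<\max_i\{c_i-(y-m_i)^2\}\qquad\text{whenever }|y-v|\le|m_1-v| .
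\end{equation}
Then there are $\zeta>(m_1-v)^2$ and, for each $p$, a random design with the following properties. All its means are among the $Lm_i$, and the expected number of entries with mean $Lm_i$ is $o(p^{c_i})$. The multiset $\Pi$ that it generates satisfies $\Pi\cup\Xi_{v,\zeta}\simeq\Pi$, where $\Xi_{v,\zeta}$ is independent of $\Pi$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{l:mask}}]
\emph{Step 1: splitting the process.} For a small $\varepsilon>0$, put
\[
\zeta=(m_1-v)^2+\varepsilon,\qquad h(y)=\zeta-(y-v)^2,\qquad J=\{y:h(y)\ge-\varepsilon\}.
\]
The intensity of $\Xi_{v,\zeta}$ at $Ly$ is $(2\pi)^{-1/2}p^{h(y)}$, and its expected number of points outside $LJ$ is at most $p^{-\varepsilon}$. By \eqref{e:mask} and continuity, if $\varepsilon$ is small enough then $\max\{h(y),0\}<\max_i\{c_i-(y-m_i)^2\}$ on $J$. By compactness, $J$ is covered by finitely many open intervals $J_l$, each with an index $i(l)$ and positive numbers $\rho_l,\lambda_l$ such that
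\begin{equation}\label{e:cover}
\sup_{y\in J_l}|y-m_{i(l)}|<\rho_l,\qquad \sup_{J_l}h<\lambda_l,\qquad \rho_l^2+\lambda_l<c_{i(l)} .
\end{equation}
Take smooth $\chi_l\ge0$ with compact support in $J_l$, such that $\sum_l\chi_l\le1$ with equality on $J$. Outside an event of probability at most $p^{-\varepsilon}$, $\Xi_{v,\zeta}$ is the union of independent Poisson processes $\Xi_l$ with intensities $F_l(y)=\chi_l(y/L)\,p^\zeta\phi(y-Lv)$.

\emph{Step 2: the design.} For each $l$, form $\lceil p^{\rho_l^2}\log p\rceil$ independent blocks. In each block, draw a Brownian motion $B$ on $[0,3\pi]$, and then a Poisson process of angles $t\in[0,3\pi]$ with intensity $p^{\lambda_l}\{L+B(t)\}_+$. The angles constitute the design. Each angle gives the entry
\[
Lm_{i(l)}+W\cos t+W'\sin t=Lm_{i(l)}+A\cos(t-t_0).
\]
Here $(W,W')$ is a standard normal pair, drawn independently for each block, with polar coordinates $A$ and $t_0\in[0,2\pi)$. Given the angles, the entries are jointly normal with unit variances. The blocks for $l$ contain $p^{\rho_l^2+\lambda_l+o(1)}=o(p^{c_{i(l)}})$ entries in expectation.

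\emph{Step 3: absorbing each piece.} We have $\PP(A>\rho L)=p^{-\rho^2}$ and $\rho_l<1$. So with probability $1-o(1)$, each $l$ has a block with $\rho_lL<A\le2L$. Condition on all pairs $(W,W')$, and choose one such block for each $l$. This conditioning does not affect the Brownian motions or the angles.

In the chosen block, $t\mapsto Lm_{i(l)}+A\cos(t-t_0)$ maps $(t_0,t_0+\pi)$ bijectively onto an interval containing the support of $F_l$. Adding $\Xi_l$ to $\Pi$ therefore has the same effect in law as adding to this block a Poisson process of angles with intensity
\[
\xi(t)=F_l\{Lm_{i(l)}+A\cos(t-t_0)\}\,A\sin(t-t_0)\,\mathbf 1(t_0<t<t_0+\pi).
\]
The function $\xi$ is smooth and non-negative, and $\xi(0)=0$. By \eqref{e:cover}, uniformly over the conditioning,
\[
\|\xi'\|_\infty\le A^2\|F_l'\|_\infty+A\|F_l\|_\infty=O\left(L^3p^{\sup_{J_l}h}\right)=o(p^{\lambda_l}).
\]
With probability $1-o(1)$ we have $\min B>-L$. The total intensity of angles is then $p^{\lambda_l}(L+B+p^{-\lambda_l}\xi)_+$. The Cameron--Martin bound gives $B+p^{-\lambda_l}\xi\simeq B$, so the law of the block changes by $o(1)$. Summing over the finitely many $l$ completes the proof.
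\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:G}}]
\emph{Upper bound.} Let $r>r_\cG\ge1$ and put $s=r-1$. Suppose that $\nu=(v,u)$ is as in Lemma~\ref{l:limit}. Condition \eqref{e:compat} at $y=(\sqrt r,2u)$ gives $4u^2\le\beta$. Since $4r>\beta(1+\kappa^2)$, it follows that $d=\sqrt r-v>0$ and $4d^2+4u^2>\beta$.

At $y=(\sqrt r-t,2u)$ with $0\le t\le2d$, we have $\Delta^2=2td-t^2$. Condition \eqref{e:compat} then reads
\[
2td\le\beta-4u^2\qquad\text{or}\qquad 2tv\ge s+4u^2 .
\]
Let $t$ decrease to $(\beta-4u^2)/(2d)$, which is less than $2d$. The second inequality must hold along the way, so $v(\beta-4u^2)\ge d(s+4u^2)$. Equivalently, $v(s+\beta)\ge\sqrt r(s+4u^2)$. Thus $0<v\le\kappa u$, and
\[
\kappa(s+\beta)\ge\sqrt r\,(s+4u^2)/u .
\]
If $s\le\beta$, the bound $(s+4u^2)/u\ge4\sqrt s$ gives $s\le s_*$, a contradiction. If $s>\beta$, the right side is decreasing in $u\in(0,\sqrt\beta/2]$. This gives $\kappa\sqrt\beta\ge2\sqrt r$, again a contradiction.

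\emph{Lower bound, Step 1: choice of the null point.} First let $1\le r<r_\cG$, so that $\beta>0$, and put $s=r-1$. We find $u>0$ and $c\in(4u^2,\beta)$ such that $v=\kappa u$ satisfies $d=\sqrt r-v>0$ and
\begin{equation}\label{e:alt}
2td<\beta-c\qquad\text{or}\qquad 2tv>s+c,\qquad\text{for each }t\in[0,2d].
\end{equation}
If $4r<\beta(1+\kappa^2)$, let $(v,u)$ be the projection of $x$ onto the span of $(\kappa,1)$. Then $4d^2+4u^2<\beta$, and the first inequality holds throughout for $c$ slightly above $4u^2$.

Otherwise $s<s_*\le\beta$. The function $s(1+s)/(s+\beta)^2$ is strictly increasing on $[0,\beta]$, so $16sr<\kappa^2(s+\beta)^2$. Take $u=\sqrt s/2$ if $s>0$, and take $u$ small if $s=0$. Then $4u^2<\beta$ and $v(s+\beta)>\sqrt r(s+4u^2)$. Also $v^2<\kappa^2\beta/4<r$. For $c$ slightly above $4u^2$ we obtain $v(\beta-c)>d(s+c)$, which implies \eqref{e:alt}.

\emph{Step 2: two pairs of lists.} We apply Lemma~\ref{l:mask} once for each sample. For the first, use the center $v$ with $(m_1,c_1)=(\sqrt r,\beta-c)$ and $(m_2,c_2)=(0,1-c)$. With $y=\sqrt r-t$, condition \eqref{e:mask} is exactly \eqref{e:alt}. For the second, use the center $u$ with the single pair $(m_1,c_1)=(0,c)$. Condition \eqref{e:mask} becomes $2uy<c$ for $0\le y\le2u$, which holds.

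Let $\Pi_g$ and $\Xi_g$ be the resulting processes, independent across $g$. Let $Y_g\sim N(Lx_g,1)$ be independent of everything else, and let $Y'_g$ be the point of $\Xi_g$ selected in Lemma~\ref{l:mark}, with $m=x_g$. The two lemmas give
\begin{equation}\label{e:lists}
(\Pi_g\cup\{Y_g\},\,Y_g)\ \simeq\ (\Pi_g\cup\Xi_g,\,Y_g'),\qquad g=1,2 .
\end{equation}
Each side is an unordered list with one marked entry. We call the left sides the alternative lists and the right sides the null lists.

\emph{Step 3: forming the features.} Given one list for each sample, create a feature for every pair consisting of an entry of the first list and an entry of the second. Its estimate is that pair of values. Add independent $N(0,I_2)$ features to bring the total to $p$. Let $\Psi$ be the probability, given the marked lists, that a symmetric procedure of level $\alpha$ over $\cG$ rejects the feature formed by the two marked entries. Set $\Psi=0$ if there are more than $p$ pairs or a mark is undefined. By symmetry, $\Psi$ does not depend on how the lists are ordered.

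Given the designs, the law of these features belongs to the Gaussian class. For the null lists, every pair from $\Xi_1\times\Xi_2$ has mean $L(v,u)\in\Theta_0^\kappa$. Hence $\EE\Psi\le\alpha$. By \eqref{e:lists}, $\EE\Psi\le\alpha+o(1)$ for the alternative lists.

For the alternative lists, every feature has mean $Lx$ or $0$. The marked feature has mean $Lx$ and is fixed by the design. The expected number of features with mean $Lx$ is $o(p^{\beta-c})\,o(p^c)=o(p^\beta)$, and the expected number of pairs is $o(p)$. So with probability $1-o(1)$ the designs define a benchmark configuration. The benchmark power is therefore at most $\alpha+o(1)$.

\emph{Step 4: the case $r<1$.} Choose $\zeta\in(r,1)$ and let $\Xi=\Xi_{0,\zeta}$. For the first sample, use the alternative list $(\Xi\cup\{Y_1\},Y_1)$ and the null list $(\Xi,Y_1')$. Their laws are within $o(1)$ by Lemma~\ref{l:mark}. For the second sample, use a single marked $N(0,1)$ entry in both cases. The alternative lists give exactly one interaction, and the null lists give only zero means. The argument of Step~3 applies.
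\end{proof}

\begin{remark}
Singular correlation matrices are not essential to Proposition~\ref{p:G}. The map $X\mapsto(1-\varepsilon)^{1/2}X+\varepsilon^{1/2}W$, with $W$ an independent array of independent standard normal entries, preserves every hypothesis. It makes all eigenvalues of the correlation matrices at least $\varepsilon$, and it multiplies $r$ by $1-\varepsilon$. Composing a procedure with this map and letting $\varepsilon\to0$ shows that the threshold is unchanged if the correlation matrices must be non-singular.
\end{remark}

\end{document}
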